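\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{COR}[THM]{Corollary}
\theoremstyle{definition}
\newtheorem{ASSU}[THM]{Assumption}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{REM}[THM]{Remark}
\newtheorem{EXA}[THM]{Example}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\piN}{\pi^{(N)}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large\bf
A TRICHOTOMY FOR THE TOTAL-VARIATION ERROR OF THE LEVEL-INCREMENT TRUNCATION OF JACKSON NETWORKS WITH FINITE-VARIANCE BATCH ARRIVALS\par}

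\bigskip

{\small
\textbf{Abstract}

\medskip

\begin{tabular}{p{0.85\textwidth}}
This paper studies stable open Jackson networks with batch arrivals of finite variance. Their level-increment (LI) truncation caps at $N$ the batches entering one node. We determine the order of the total-variation error in the stationary distribution for every such network. For geometric batch sizes, this order is the rate of discarded input multiplied by $1$, $\log N$ or $\sqrt N$, according as the entry node is the only bottleneck, one of several bottlenecks, or not a bottleneck. In the last case, under a nondegeneracy condition on the service rates, we prove an exact asymptotic formula that holds for all batch-size distributions of finite variance.
\end{tabular}}
\end{center}

\section{Introduction}

The level-increment (LI) truncation caps the upward jumps of an M/G/1-type Markov chain at a threshold $N$. It is the standard way to remove infinite sums from the computation of the stationary distribution $\pi$. To choose $N$, one needs to know how far the resulting distribution $\piN$ lies from $\pi$.

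For chains with finitely many phases, Ouchi and Masuyama found the asymptotics of $\piN-\pi$ on each fixed level, in a long-tailed setting \cite{OM1} and in a light-tailed one \cite{OM2}. They then treated the total-variation norm under a high-order long-tail condition \cite{OM3} (the constant stated there needs a correction; see Remark~\ref{rem:two}), and they asked for a light-tailed counterpart. All three papers arrive at the same rate. It is the integrated tail of the increments, that is, the rate at which the truncation discards input. Queueing networks have infinitely many phases and lie outside this theory. The asymptotic results that we know for networks with large jumps, such as \cite{BFL,KM}, concern stationary tails and not truncation errors.

This paper shows that in a network the error can exceed the discarded input by an unbounded factor, and determines that factor. We consider stable open Jackson networks of single-server nodes with compound Poisson input of finite variance. The number of nodes, the routing and the shape of the batch-size tail are arbitrary. Theorem~\ref{th:order} gives matching upper and lower bounds for all these networks. There are three regimes, decided by the position of the bottleneck, and for geometric batches the factors are $1$, $\log N$ and $\sqrt N$. The error at a fixed state is never amplified, so statewise asymptotics cannot detect the effect. Theorem~\ref{th:exact} gives an exact formula when the bottleneck is unique, is not the entry node, and a large batch loads no node exactly critically.

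Several of our tools come from earlier work. Difference formulas based on the Poisson equation are used for truncation errors in \cite{MKK,OM1}, and differences of its solution are bounded by coupling in \cite{Bra}. Fluid and diffusion limits of networks with bottlenecks are due to Chen and Mandelbaum \cite{CM1,CM2}, and the local equilibrium of the stable part of an overloaded network to Goodman and Massey \cite{GM}. Following one large jump along a fluid path is the idea of \cite{BFL}. We also adapt the Bernoulli-part method \cite{McD,Min}, the concavity of the mean content of an initially empty network \cite{KW}, and the use of smoothness and interpolation in local limit theorems \cite{RR}.

Three sections follow. Section~\ref{sec:pre} describes the network and its LI truncation, Section~\ref{sec:main} states the results, and Section~\ref{sec:con} lists what remains open. The main proofs are in the appendices.

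\section{Preliminaries}\label{sec:pre}

This section defines the network, then its LI truncation, and finally the fluid path in terms of which our constants are expressed.

Vectors are row vectors, $e_1,\dots,e_d$ are the unit vectors, $e_0=0$, and $|x|=\sum_i|x_i|$. For a signed measure $m$, we write $mf$ for the integral of $f$ and $\|m\|$ for the total-variation norm, so that $\|m\|=\sum_x|m(x)|$ on a countable set. The letters $C$ and $c$ denote positive constants that depend only on the network and may change from line to line. We write $A_N\asymp B_N$ if $cB_N\le A_N\le CB_N$, and $A_N\sim B_N$ if $A_N/B_N\to1$.

The network has nodes $1,\dots,d$. Batches of size $n\in\bbN$ arrive at node $i$ in a Poisson process of rate $a_i(n)\ge0$. Node $i$ has one exponential server of rate $\mu_i$. After service at $i$, a customer moves to $j\ne i$ with probability $r_{ij}$ and leaves with probability $r_{i0}$. The queue lengths $X(t)$ form a Markov chain on $\bbZ_+^d$, with generator $Q$ and transition function $P_t$. Let $R=(r_{ij})_{1\le i,j\le d}$, with $r_{ii}=0$, and let $\lambda_i=\sum_nna_i(n)$.

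\begin{ASSU}\label{as:1}
(i) The spectral radius of $R$ is less than one; (ii) $\sum_nn^2a_i(n)<\infty$ for all $i$; and (iii) $\nu:=\lambda(I-R)^{-1}$ satisfies $0<\nu_i<\mu_i$ for all $i$.
\end{ASSU}

We call $x_1$ the \emph{level} and $y=(x_2,\dots,x_d)$ the \emph{phase}. After uniformization, $X$ is of M/G/1 type, with infinitely many phases if $d\ge2$. Its LI truncation at $N\in\bbN$ is the network in which a batch of size $n$ at node~1 is replaced by one of size $\min(n,N)$. Write $a=a_1$ and
\[
\ol a(N)=\sum_{h\ge1}a(N+h),\qquad \eps_N=\sum_{h\ge1}h\,a(N+h).
\]
Thus $\eps_N$ is the rate at which customers are discarded. To avoid trivialities, we suppose that $\eps_N>0$ for all $N$. The next fact is standard, and a short proof is included in Appendix~\ref{app:A}.

\begin{PROP}\label{pr:stab}
Under Assumption~\ref{as:1}, the network and its LI truncation have unique stationary distributions $\pi$ and $\piN$. Moreover, $\pi$ has a finite mean and stochastically dominates $\piN$.
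\end{PROP}

We now define the fluid path. Let $\beta=\lambda-\mu(I-R)$. For $x\in\bbR_+^d$ and $t\ge0$, let $\ell^x(t)$ and $\phi^x(t)$ be given by
\begin{equation}\label{eq:fluid}
\ell^x(t)=\bigl(\ell^x(t)R-x-t\beta\bigr)^+,\qquad
\phi^x(t)=x+t\beta+\ell^x(t)(I-R).
\end{equation}
The first equation says that $\ell^x,\phi^x\ge0$ and $\ell_i^x\phi_i^x=0$ for all $i$. By Assumption~\ref{as:1}~(i), it has a unique solution, which is Lipschitz in $t$ and is obtained by iteration from $0$. The iterates are convex in $t$ and vanish at $t=0$. Hence each $\ell_i^x$ is convex and nondecreasing. Also, $\phi^{nx}(nt)=n\phi^x(t)$. We write $\phi=\phi^{e_1}$ and $\ell=\ell^{e_1}$. These are the fluid content and the unused capacity after a unit batch at node~1. Fluctuations around the fluid path are described by the matrix
\begin{equation}\label{eq:V}
V(t,l)=t\sum_{i=1}^d\sum_{n\ge1}n^2a_i(n)e_i^\top e_i
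+\sum_{i=1}^d\sum_{j=0}^d(\mu_it-l_i)r_{ij}(e_j-e_i)^\top(e_j-e_i).
\end{equation}

\section{Main Results}\label{sec:main}

In this section, we first divide the networks into three types and give the order of the error for each. We then turn to exact formulas and discuss their meaning.

Let $w=e_1(I-R)^{-1}$, so that $w_i$ is the mean number of visits to $i$ by a customer entering at node~1. Let
\[
T_i=\frac{w_i}{\mu_i-\nu_i},\qquad T=\max_iT_i .
\]
The fluid path $\phi$ reaches zero at time $T$ (Lemma~\ref{le:fluid}).

\begin{DEF}
Node $i$ is a \emph{bottleneck} if $T_i=T$. The network is of \emph{Type~I} if node~1 is the only bottleneck, of \emph{Type~II} if node~1 is one of several bottlenecks, and of \emph{Type~III} if node~1 is not a bottleneck. We set
\[
\omega_N(h)=
\begin{cases}
h, & \text{Type I},\\
h+h\log^+(N/h), & \text{Type II},\\
h+\min(h\sqrt N,\,N), & \text{Type III},
\end{cases}
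\qquad
\Omega_N=\sum_{h\ge1}a(N+h)\,\omega_N(h).
\]
\end{DEF}

Our first main theorem covers all three types.

\begin{THM}\label{th:order}
If Assumption~\ref{as:1} holds, then
\begin{equation}\label{eq:order}
\|\piN-\pi\|\asymp\Omega_N .
\end{equation}
In contrast, $\piN(z)-\pi(z)=O(\eps_N)$ for each fixed state $z$, whatever the type.
\end{THM}

The table below shows the resulting order of $\|\piN-\pi\|/\eps_N$ for two families of tails. The second includes the geometric distributions.
\[
\begin{array}{l|ccc}
\ol a(n) & \text{Type I} & \text{Type II} & \text{Type III}\\ \hline
\sim Cn^{-\alpha},\ \alpha>2 & 1 & 1 & 1\\
\sim C\exp(-cn^{\alpha}),\ 0<\alpha\le1 & 1 & \log N & N^{\min(\alpha,1/2)}
\end{array}
\]

\begin{COR}\label{co:all}
Suppose that Assumption~\ref{as:1} holds. Let $\hat\pi^{(N)}$ be the stationary distribution when the batches at all nodes are capped at $N$. Define $\Omega_N^{(i)}$, including its type, with node $i$ in the role of node~1. Then $\|\hat\pi^{(N)}-\pi\|\asymp\sum_i\Omega_N^{(i)}$.
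\end{COR}

For Type~I, the constant is simple when the integrated tail is long-tailed.

\begin{PROP}\label{pr:typeI}
If Assumption~\ref{as:1} holds, the network is of Type~I, and $\eps_{N+1}\sim\eps_N$, then $\|\piN-\pi\|\sim2T\eps_N$.
\end{PROP}

These three statements are proved in Appendix~\ref{app:B}.

\begin{REM}\label{rem:two}
A factor $2$ is also unavoidable with finitely many phases. In that setting, \cite[Theorem~5.2]{OM1} gives $(\piN(k)-\pi(k))/\ol F(N)\to c_0\pi(k)$ on every level $k$, for a reference tail $\ol F$ and a constant $c_0>0$. Since $\piN-\pi$ has total mass zero, its norm is twice that of its positive part. Fatou's lemma then yields $\liminf_N\|\piN-\pi\|/\ol F(N)\ge2c_0$. The limit $c_0$, stated for the same norm in \cite[Theorem~3.5]{OM3}, is therefore too small. The proof there passes to the limit in a series whose sums are bounded but whose terms are not dominated. We do not use that theorem.
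\end{REM}

The exact formula for Type~III requires one more assumption.

\begin{ASSU}\label{as:2}
(i) There is exactly one bottleneck $b$, and $b\ne1$; and (ii) no node $i$ satisfies $\phi_i(t)=\ell_i(t)=0$ for all sufficiently small $t>0$.
\end{ASSU}

Condition (ii) says that, just after a large batch, no node receives input at exactly its service rate. Within Type~III, Assumption~\ref{as:2} thus excludes only exact ties between rates.

Let $t_i=\sup\{t:\ell_i(t)=0\}$ and $T_*=\max_{i\ne b}t_i$. Since $\ell(t)=t(\mu-\nu)-w$ for $t\ge T$, and since $t_1>0$, we have $0<T_*<t_b=T$. On $[0,t_i]$, the function $\phi_i$ is concave by \eqref{eq:fluid}. It is therefore positive on $(0,t_i)$ by condition (ii), and it vanishes from $t_i$ on. The points $t_i$ cut $(0,T)$ into open intervals, which we call \emph{stages}. On each stage, the set $S=\{i:\phi_i(t)>0\}$ is constant. The last stage is $(T_*,T)$, where $S=\{b\}$.

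For a given stage, let $\Pi$ be the $d\times|S|$ matrix whose $(i,j)$th entry is the probability that a route starting at $i$ first meets $S$ at $j$, the starting node included. For $t$ in the stage, define
\begin{equation}\label{eq:rho}
\begin{gathered}
u=e_1\Pi,\qquad v=\beta\Pi,\qquad \Sigma(t)=\Pi^\top V(t,\ell(t))\Pi,\\
\rho(t)=\min_{s\in\bbR}\bigl\{(u+sv)\Sigma(t)^{-1}(u+sv)^\top\bigr\}^{1/2}.
\end{gathered}
\end{equation}
The rows of $(I-R)\Pi$ outside $S$ vanish, and $\ell_i(t)=0$ for $i\in S$. Hence $\phi_S(t)=u+tv$. At the end of any stage but the last, some coordinate of $u+tv$ reaches zero while coordinate $b$ does not, so $u$ and $v$ are linearly independent. Together with Lemma~\ref{le:fluid}~(b), this gives $0<\rho(t)\le Ct^{-1/2}$ on the stages before $T_*$.

Our second main theorem makes no assumption on the tail beyond finite variance.

\begin{THM}\label{th:exact}
Let $\psi$ be the standard normal density. If Assumptions~\ref{as:1} and \ref{as:2} hold, then
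\begin{equation}\label{eq:exact}
\|\piN-\pi\|\sim 2T\eps_N+N\int_0^{T_*}\!\!\int_{\bbR}
\Bigl|\sum_{h\ge1}a(N+h)\Bigl\{\psi\Bigl(\xi-\frac{h\rho(t)}{\sqrt N}\Bigr)-\psi(\xi)\Bigr\}\Bigr|\,d\xi\,dt .
\end{equation}
\end{THM}

The proof is given in Appendix~\ref{app:C}. The formula simplifies when the typical overshoot $h$ is much smaller or much larger than $\sqrt N$.

\begin{COR}\label{co:tails}
Suppose that Assumptions~\ref{as:1} and \ref{as:2} hold.
\begin{enumerate}
\item[(a)] If $\sum_{h>\delta\sqrt N}h\,a(N+h)=o(\eps_N)$ for every $\delta>0$, then
\[
\|\piN-\pi\|\sim\kappa\sqrt N\,\eps_N,\qquad \kappa=2\psi(0)\int_0^{T_*}\rho(t)\,dt\in(0,\infty).
\]
\item[(b)] If $\ol a(N+\lceil A\sqrt N\rceil)\sim\ol a(N)$ for every $A>0$, then
\[
\|\piN-\pi\|\sim2T\eps_N+2T_*N\ol a(N).
\]
\end{enumerate}
\end{COR}

\begin{proof}
For $r\ge0$, we have $\|\psi(\cdot-r)-\psi+r\psi'\|_{L^1}\le C\min(r,r^2)$, and $\|\psi'\|_{L^1}=2\psi(0)$. In case (a), the inner integral in \eqref{eq:exact}, divided by $\eps_N/\sqrt N$, thus tends to $2\psi(0)\rho(t)$ and is at most $C\rho(t)$. In case (b), the inner integral divided by $\ol a(N)$ tends to $2$ and is at most $2$. Dominated convergence in $t$ gives both claims.
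\end{proof}

Case (a) contains the Poisson and geometric distributions and the Weibull tails of shape greater than $1/2$. Case (b) is the second-order long-tailed class of \cite{Mas}. It contains the power tails of finite variance, the lognormal tails and the Weibull tails of shape less than $1/2$. The same boundary is known from sampling at subexponential times \cite{AKS}.

\begin{EXA}
Consider two queues in tandem, with all arrivals at the first. The types I, II and III correspond to $\mu_1<\mu_2$, $\mu_1=\mu_2$ and $\mu_1>\mu_2$. In the last case, Assumption~\ref{as:2} holds with $T=1/(\mu_2-\lambda_1)$ and $T_*=1/(\mu_1-\lambda_1)$. With $k=(\mu_1-\lambda_1)/(\mu_1-\mu_2)$, we obtain
\[
\rho(t)=\frac1{\varsigma\sqrt t},\qquad \kappa=\frac{4\psi(0)\sqrt{T_*}}{\varsigma},\qquad
\varsigma^2=\sum_nn^2a(n)+\mu_1(k-1)^2+\mu_2k^2 .
\]
\end{EXA}

We close this section by explaining where the amplification comes from. The truncation replaces the excursion that follows a batch of size $N+h$ by the one that follows a batch of size $N$. In Type~I, both run down the level axis, and only the additional time $hT$ matters. In Type~III, they run along distinct parallel tracks for a time of order $N$. At time $t$, the tracks have width $\sqrt t$ and lie a distance of order $h$ apart, which produces $\int_0^N\min(1,h/\sqrt t)\,dt$. In Type~II, the tracks coincide, but the tied queues are still spreading. The two excursions pass a given level at ages differing by order $h$, which produces $\int_0^N\min(1,h/t)\,dt$. These contributions lie far from the origin and are invisible at any fixed state.

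\section{Concluding Remarks}\label{sec:con}

We have determined the order of the total-variation error of the LI truncation for all stable Jackson networks with finite-variance batch arrivals. We have also obtained its exact asymptotics for Type~III without ties, and for Type~I when the integrated tail is long-tailed. In the remaining cases, including all of Type~II, we have proved the order but not the constant. Batches of infinite variance are not covered, since their fluctuations are no longer on the scale $\sqrt N$. It would also be useful to make the constants in \eqref{eq:order} computable.

\appendix

\section{Coupling and Smoothing Estimates}\label{app:A}

This appendix first collects standard facts on coupling and fluid limits. It then proves a smoothing estimate that holds at every load.

We drive the network by independent Poisson clocks. There is one arrival clock for each node and batch size, and a service clock $(i,j)$ of rate $\mu_ir_{ij}$ for $0\le j\le d$. When $(i,j)$ rings, the state moves by $e_j-e_i$ unless node $i$ is empty. Copies started from $x\le x'$ and driven by the same clocks remain ordered. We call the additional customers of the upper copy \emph{tagged}. A tagged customer moves only at a ring that finds its node empty in the lower copy, and one customer moves per ring. The destination of such a ring does not affect the lower copy. We may therefore draw the routes of the tagged customers in advance, independently of each other and of the lower copy.

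Let $\tau=\inf\{t\ge0:X(t)=0\}$ and $L_i(t)=\mu_i\int_0^t\one(X_i(s)=0)\,ds$. Compensating the jumps gives
\begin{equation}\label{eq:dyn}
X(t)=X(0)+t\beta+M(t)+L(t)(I-R),
\end{equation}
where $M$ is a martingale with predictable covariance $V(t,L(t))$.

\begin{LEM}\label{le:fluid}
Suppose that Assumption~\ref{as:1} (i) and (ii) hold and that $0<\nu_i\le\mu_i$ for all $i$. Then $\phi^0\equiv0$, and the following hold.
\begin{enumerate}
\item[(a)] For all $x\in\bbZ_+^d$ and $t\ge0$,
\begin{equation}\label{eq:L2}
\EE_x\sup_{s\le t}\bigl(|X(s)-\phi^x(s)|+|L(s)-\ell^x(s)|\bigr)^2\le Ct .
\end{equation}
\item[(b)] If $X(0)=nx$, then $M(nt)/\sqrt n$ converges in law to $\calN(0,V(t,\ell^x(t)))$. All eigenvalues of this covariance matrix are at least $ct$.
\item[(c)] Suppose that $\nu_i<\mu_i$ for all $i$, and let $\calT(x)=\max_i(x(I-R)^{-1})_i/(\mu_i-\nu_i)$. Then $\phi^x(t)=0$ if and only if $t\ge\calT(x)$. The chain is positive recurrent, its stationary distribution has a finite mean, and $\EE_x\tau\le C|x|$.
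\end{enumerate}
\end{LEM}

\begin{proof}
We use the reflection theorem (\cite{HR}, \cite[Theorem~7.2]{CY}). For each c\`adl\`ag path $\xi$ with $\xi(0)\ge0$, there is a unique pair $(z,l)$ such that $z=\xi+l(I-R)\ge0$, $l$ is nondecreasing, $l(0)=0$ and $\int z_i\,dl_i=0$ for all $i$. The pair is Lipschitz in $\xi$ for the supremum norm on $[0,t]$, with a constant depending only on $R$. Now $(X,L)$ and $(\phi^x,\ell^x)$ are the pairs for $x+t\beta+M(t)$ and $x+t\beta$. Doob's inequality gives (a).

From \eqref{eq:fluid}, we have $\ell^x(t)\le\ell^0(t)=t(\mu-\nu)$ and $\phi^0\equiv0$. Thus $\mu_it-\ell^x_i(t)\ge\nu_it$. The vectors $e_j-e_i$ with $r_{ij}>0$ span $\bbR^d$ because the network is open, and this gives the eigenvalue bound. By (a), $V(nt,L(nt))/n\to V(t,\ell^x(t))$ in probability. By Assumption~\ref{as:1}~(ii), the largest squared jump up to time $nt$ has mean $o(n)$. These are the hypotheses of the martingale central limit theorem \cite[Theorem~7.1.4]{EK}, which gives (b).

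For (c), \eqref{eq:fluid} shows that $\phi^x(t)=0$ exactly when $t(\mu-\nu)-x(I-R)^{-1}\ge0$. Uniqueness of the reflection then gives $\calT(\phi^x(t))=(\calT(x)-t)^+$. Since $\calT$ is Lipschitz,
\[
\bigl(\EE_x\calT(X(t))^2\bigr)^{1/2}\le(\calT(x)-t)^++C\sqrt t .
\]
Fix $t$ with $C\sqrt t\le t/2$. Outside a finite set, one step of the $t$-skeleton decreases the mean of $\calT$ by at least $t/2$ and that of $\calT^2$ by at least $t\calT(x)/2$. The chain is irreducible and $\calT(x)$ is comparable to $|x|$. Foster's criterion and its moment version give the remaining claims.
\end{proof}

Proposition~\ref{pr:stab} follows by applying (c) to both networks and driving them by the same clocks.

For $S\subset\{1,\dots,d\}$, the \emph{$S$-saturated network} is obtained by letting the service clocks of the nodes in $S$ always act. Its state space is $\bbZ^S\times\bbZ_+^{S^c}$, and its transition function $P^S_t$ commutes with translations in $\bbZ^S$. Its coordinates in $S^c$ form a network of the original kind, in which node $j$ has additional Poisson input of rate $\sum_{i\in S}\mu_ir_{ij}$. A tagged customer that reaches $S$ stays there. Let $\nabla_if(x)=f(x+e_i)-f(x)$.

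\begin{LEM}\label{le:grad}
Suppose that Assumption~\ref{as:1} (i) and (ii) hold. For all $S$ (possibly empty), all $i$, all $t\ge0$ and all bounded $f$,
\[
\|\nabla_iP^S_tf\|_\infty\le C(1+t)^{-1/2}\|f\|_\infty .
\]
\end{LEM}

\begin{proof}
Let $g_i(t)$ be the supremum of the left-hand side over $\|f\|_\infty\le1$. It is nonincreasing and at most $2$.

First, let $i\in S$. Fix a route $i=i_0,i_1,\dots,i_k,0$ of positive probability through distinct nodes. Call an interval $(n,n+1]$ \emph{quiet} if no clock rings in it. Call it a \emph{flush} if its rings are exactly $(i_0,i_1),\dots,(i_k,0)$, in this order. A flush subtracts $e_i$ from every state. Condition on the set of intervals in $[0,t]$ that are of one of these two kinds, and on the clocks outside them. If there are $m$ such intervals, then their kinds are independent, and the number $B$ of flushes is binomial with parameters $m$ and a fixed $p\in(0,1)$. The state at time $t$ is a fixed vector minus $Be_i$. The laws of $B$ and $B+1$ differ in norm by
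\[
2\max_n\PP(B=n)\le C(1+m)^{-1/2}.
\]
Since $m$ is itself binomial with $\lfloor t\rfloor$ trials, $\EE(1+m)^{-1/2}\le C(1+t)^{-1/2}$. This proves the lemma for $i\in S$.

Next, let $i\notin S$. Let $W$ be the $(S\cup\{i\})$-saturated network started from $x$, and let $\sigma$ be the first time that $W_i=-1$. Before $\sigma$, the $S$-saturated network equals $W$, and $\sigma$ is the time at which a tagged customer at $i$ first moves. We claim that, for $\|f\|_\infty\le1$ and $s>0$,
\begin{equation}\label{eq:killed}
\bigl|\EE[\nabla_if(W(s));\,\sigma>s]\bigr|\le Cs^{-1/2}.
\end{equation}
To see this, turn one uniformly chosen quiet interval in $[s/2,s]$ into a flush, and mark the resulting objects by primes. By the binomial estimate, this is possible except with probability $O(s^{-1/2})$, and it changes the law of the clocks by $O(s^{-1/2})$ in norm. As $W'(s)=W(s)-e_i$, we get
\[
\EE[f(W(s)+e_i);\,\sigma>s]=\EE[f(W(s));\,\sigma'>s]+O(s^{-1/2}).
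\]
We have $W_i-1\le W'_i\le W_i$, and $W'=W$ on $[0,s/2]$. Hence the events $\{\sigma>s\}$ and $\{\sigma'>s\}$ differ only if $\min_{[s/2,s]}W_i=0$. Under the above conditioning applied to $[0,s/2]$, this minimum is a constant minus $B$. It therefore vanishes with probability $O(s^{-1/2})$, which proves \eqref{eq:killed}.

Finally, fix $\delta\in(0,1)$ such that $\sqrt{1-\delta}$ exceeds the spectral radius of $R$, and let $s=\delta t$. On $\{\sigma>s\}$, apply \eqref{eq:killed} to $P^S_{t-s}f$. On $\{\sigma\le s\}$, apply the strong Markov property at $\sigma$. This gives
\[
g_i(t)\le Ct^{-1/2}+\sum_{j=1}^dr_{ij}\,g_j((1-\delta)t),
\]
which also holds for $i\in S$. By iteration, $g_i(t)\le Ct^{-1/2}\sum_{n\ge0}(1-\delta)^{-n/2}\sum_j(R^n)_{ij}$, and the series converges.
\end{proof}

\section{Proofs of Theorem~\ref{th:order}, Corollary~\ref{co:all} and Proposition~\ref{pr:typeI}}\label{app:B}

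We begin with two difference formulas. They reduce the upper and the lower bound, respectively, to estimates for the network in which node~1 is saturated.

For $\|f\|_\infty\le1$, let $U(x)=\EE_x\int_0^\tau\{f(X(t))-\pi f\}\,dt$. This function solves the Poisson equation $QU=\pi f-f$. By Lemma~\ref{le:fluid}~(c) and Dynkin's formula,
\begin{equation}\label{eq:U}
|U(x)|\le C|x|,\qquad U=\int_0^tP_s(f-\pi f)\,ds+P_tU .
\end{equation}
Let $\eta_N=\piN Q$. Since $\piN$ annihilates the truncated generator, every $g$ of at most linear growth satisfies
\[
\eta_Ng=\sum_x\piN(x)\sum_{h\ge1}a(N+h)\{g(x+(N+h)e_1)-g(x+Ne_1)\}.
\]
The two formulas are
\begin{align}
\pi f-\piN f&=\eta_NU,\label{eq:diff1}\\
\int_0^s\eta_NP_tf\,dt&=(\piN-\pi)(P_sf-f)\le2\|\piN-\pi\|.\label{eq:diff2}
\end{align}

Let $Z=(Z_1,Y)$ be the $\{1\}$-saturated network, and put
\[
K_t=P_t^{\{1\}},\qquad G_s=\int_0^sK_t\,dt,\qquad s_N=\frac{N}{2\mu_1}.
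\]
The vector $\theta=\nu+w/T_1$ satisfies $\theta_1=\mu_1$ and $\theta_j=\lambda_j+(\theta R)_j$ for $j\ge2$. Thus $(\theta_j)_{j\ge2}$ solves the traffic equations of the network $Y$. Note that $\theta_j-\mu_j$ has the sign of $T_j-T_1$. Lemma~\ref{le:fluid} therefore applies to $Y$ in Types I and II, and part (c) applies in Type~I. Since $\nabla_1$ commutes with $K_t$, splitting $[0,t]$ into $k$ parts in Lemma~\ref{le:grad} gives
\begin{equation}\label{eq:higher}
\|\nabla_j\nabla_1^{k-1}K_tf\|_\infty\le C(1+t)^{-k/2}\|f\|_\infty,\qquad 1\le j\le d,\quad k=1,2,3 .
\end{equation}

\subsection{The upper bound}

\begin{LEM}\label{le:green}
For $\|f\|_\infty\le1$, $s\le s_N$, $1\le h\le N$ and $z=(z_1,y)$,
\[
|G_sf(z+he_1)-G_sf(z)|\le C(1+|y|)\,\omega_N(h).
\]
\end{LEM}

\begin{proof}
By \eqref{eq:higher}, the left-hand side is at most $C\min(h\sqrt N,N)$. This settles Type~III.

For Types I and II, we show that $\nabla_1K_tf$ is close to a time derivative on the axis $\{y=0\}$. From a point of the axis, $Z$ jumps by $ne_j$ at rate $a_j(n)$ and by $e_j-e_1$ at rate $\mu_1r_{1j}$. Tag the customers that such a jump places in nodes $2,\dots,d$. Let $\gamma(t)$ be the mean number of them still in these nodes at time $t$, summed over the jumps with their rates. The function $\gamma$ is bounded and nonincreasing. By the backward equation,
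\[
\int_0^t\gamma(s)\,ds=\EE_0|Y(t)| .
\]
The right-hand side is at most $C\sqrt t$ by \eqref{eq:L2}. In Type~I, it is at most the stationary mean of $|Y|$. Therefore
\begin{equation}\label{eq:gamma}
\gamma(t)\le Ct^{-1/2}\quad\text{(Type II)},\qquad \int_0^\infty\gamma(t)\,dt<\infty\quad\text{(Type I)}.
\end{equation}

Let $q_j=((I-R)^{-1})_{j1}/w_1$ be the probability that a route starting at $j$ visits node~1. Take $z'$ on the axis and add $n$ tagged customers at $j\ge2$. The number $B$ of their routes that visit node~1 is binomial $(n,q_j)$ and independent of the lower copy $Z$. At time $t/2$, the distance from the upper copy to $Z(t/2)+Be_1$ is at most twice the number of tagged customers still in nodes $2,\dots,d$. Write $K_tf=K_{t/2}(K_{t/2}f)$ and apply Lemma~\ref{le:grad} to the inner function. It follows that we may replace each $K_tf(z'+ne_j)$ in the backward equation by $\EE K_tf(z'+Be_1)$, and obtain
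\[
\partial_tK_tf=\mathcal AK_tf+O\bigl(\gamma(t/2)(1+t)^{-1/2}\|f\|_\infty\bigr)\quad\text{on the axis}.
\]
Here $\mathcal A$ is the generator of a random walk along $e_1$. Its jumps have a finite second moment, and its drift is $\sum_j\beta_jq_j=(\nu_1-\mu_1)/w_1=-1/T$. The discrete Taylor formula gives $\mathcal A=-T^{-1}\nabla_1+\nabla_1^2\,\mathcal C$, where $\mathcal C$ is an absolutely summable combination of translations along $e_1$. Hence, on the axis,
\begin{equation}\label{eq:key}
T^{-1}\nabla_1K_tf=-\partial_tK_tf+\nabla_1^2K_t\mathcal Cf+O\bigl(\gamma(t/2)(1+t)^{-1/2}\|f\|_\infty\bigr).
\end{equation}

In Type~II, the last two terms are $O(1/t)$ by \eqref{eq:higher} and \eqref{eq:gamma}. Also, changing the phase from $0$ to $y$ changes $\nabla_1K_tf$ by at most $C|y|/t$. Thus, if $h<s$,
\[
\Bigl|\int_h^s\nabla_1K_tf(z)\,dt\Bigr|\le C(1+|y|)\{1+\log(s/h)\}.
\]
We sum this over $h$ consecutive levels. The times $t\le h$ contribute at most $2h$ to $G_sf(z+he_1)-G_sf(z)$. The claim follows.

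In Type~I, integrating \eqref{eq:key} gives
\[
|\nabla_1G_sf|\le C\|f\|_\infty+T|\nabla_1G_s(\nabla_1\mathcal Cf)|\quad\text{on the axis}.
\]
Apply this inequality once more, to $\nabla_1\mathcal Cf$. The remaining term is a multiple of $|\nabla_1^3G_s\mathcal C^2f|$, which is bounded by \eqref{eq:higher}. So $G_s\nabla_1f$ is bounded on the axis, uniformly in $s$. From phase $y$, the process $Z$ reaches the axis in mean time at most $C|y|$. The strong Markov property gives $|G_s\nabla_1f(z)|\le C(1+|y|)$, and the claim follows.
\end{proof}

We now transfer this estimate to $U$. If $x_1\ge N$, then $X$ and $Z$ started from $x$ agree on $[0,s_N]$ unless the service clocks of node~1 ring more than $N$ times. This exception has probability at most $e^{-cN}$. If also $|x|\le3N$, then $|\phi^x(t)|\le C_0N$ on $[0,s_N]$ for some constant $C_0$. By \eqref{eq:L2}, it follows that $\EE_x[|X(t)|;|X(t)|>2C_0N]\le C$ on this interval. Averaging \eqref{eq:U} over $t\in[0,s_N]$, we obtain
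\begin{equation}\label{eq:local}
U(x)=\frac1{s_N}\int_0^{s_N}G_tf_1(x)\,dt+G_{s_N}f_2(x)+O(1),\qquad x_1\ge N,\quad |x|\le3N .
\end{equation}
Here $f_1=f-\pi f$ and $f_2=U\one(|\cdot|\le2C_0N)/s_N$, extended by zero to negative levels. Both are bounded by a constant. Lemma~\ref{le:green} now yields
\begin{equation}\label{eq:stein}
|U(x+(N+h)e_1)-U(x+Ne_1)|\le C(1+|x|)\,\omega_N(h)
\end{equation}
when $|x|\le N$ and $h\le N$. In all other cases, \eqref{eq:stein} follows from $|U(z)|\le C|z|$. The means of $\piN$ are bounded, so \eqref{eq:diff1} gives $\|\piN-\pi\|\le C\Omega_N$.

For the statewise bound, take $f=\one_{\{z\}}$. Then $U(x)+\pi(z)\EE_x\tau$ is the mean time spent at $z$ before $\tau$, which is bounded in $x$. Coupling with one tagged customer gives $0\le\EE_{x+e_1}\tau-\EE_x\tau\le\max_j\EE_{e_j}\tau$. Hence $\nabla_1U$ is bounded, and \eqref{eq:diff1} gives $\piN(z)-\pi(z)=O(\eps_N)$.

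\subsection{The lower bound}

The stationary probability that node $i$ is busy equals $\nu_i/\mu_i$, and the truncation lowers $\nu_1$ by $w_1\eps_N$. Hence
\begin{equation}\label{eq:idle}
\|\piN-\pi\|\ge c\,\eps_N ,
\end{equation}
which settles Type~I.

Let $f:\bbZ\times\bbZ_+^{d-1}\to[0,1]$ be nondecreasing in the level. Apply \eqref{eq:diff2} to $f(\cdot-Ne_1)$ with $s=s_N$. Replacing $P_t$ by $K_t$ costs at most $C\ol a(N)\le C\eps_N$. All terms are then nonnegative, and we keep only $x=0$, whose weight is $\piN(0)\ge\pi(0)$. Together with \eqref{eq:idle}, this gives
\begin{equation}\label{eq:lower}
C\|\piN-\pi\|\ge\eps_N+\sum_{h\ge1}a(N+h)\int_0^{s_N}\EE_0[f(Z(t)+he_1)-f(Z(t))]\,dt .
\end{equation}
Let $v_0$ be the right derivative of $\phi$ at $0$. Taking $x=ne_1$ in \eqref{eq:L2} and letting $n\to\infty$, we get from Fatou's lemma that
\begin{equation}\label{eq:Z}
\EE_0|Z(t)-tv_0|^2\le Ct .
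\end{equation}

\emph{Type III.} The vector $v_0$ is not a multiple of $e_1$. Otherwise $\mu-\ell'(0+)$ would solve the equations that determine $\theta$, and we would have $\theta\le\mu$, which is false in Type~III. So there is a linear functional $\zeta$ with $\zeta(e_1)=1$ and $\zeta(v_0)=0$. Take $f(z)=\int_{-\infty}^{\zeta(z)/\sqrt N}\psi(\xi)\,d\xi$. For $t\le s_N$, \eqref{eq:Z} shows that $|\zeta(Z(t))|\le C\sqrt N$ with probability at least $1/2$. The expectation in \eqref{eq:lower} is thus at least $c\min(1,h/\sqrt N)$, and \eqref{eq:order} follows.

\emph{Type II.} Here $\ell(t)=t(\mu-\theta)$ and $\phi(t)=(1-t/T)e_1$ for $t\le T$, as also in Type~I. So $v_0=-e_1/T$. Let $j\ge2$ be a bottleneck, and let $R^Y$, $M^Y$, $L^Y$ be the objects in \eqref{eq:dyn} for the network $Y$. Since $\theta_j=\mu_j$,
\[
\bigl(Y(t)(I-R^Y)^{-1}\bigr)_j=\bigl(M^Y(t)(I-R^Y)^{-1}\bigr)_j+L^Y_j(t).
\]
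As $L^Y_j\ge0$, Lemma~\ref{le:fluid}~(b) gives $\PP_0(|Y(t)|\ge\sqrt t)\ge c$ for large $t$. By \eqref{eq:Z}, there is then a constant $A$ such that, for large $t$, the event
\[
\sqrt t\le|Y(t)|\le A\sqrt t,\qquad t/(2T)\le-Z_1(t)\le2t/T
\]
also has probability bounded away from zero. Take
\[
f(z_1,y)=\frac{1+|y|^2}{1+|y|^2+\max(-z_1,0)} .
\]
On this event, $f(Z(t)+he_1)-f(Z(t))\ge ch/t$ whenever $h\le t/(2T)$. The integral in \eqref{eq:lower} is therefore at least $ch\log^+(N/h)-Ch$. The term $Ch$ is absorbed by \eqref{eq:idle}. This completes the proof of Theorem~\ref{th:order}. \qed

\subsection{Proof of Corollary~\ref{co:all}}

The distribution $\hat\pi^{(N)}$ is dominated by $\pi$. The measure $\hat\pi^{(N)}Q$ is a sum of $d$ terms of the form $\eta_N$, one for each node. Applying \eqref{eq:stein} to each gives the upper bound.

For the lower bound, the busy probabilities give $\|\hat\pi^{(N)}-\pi\|\ge c\sum_i\eps_N^{(i)}$, where $\eps_N^{(i)}$ is the rate of discarded input at node $i$. It remains to obtain the bound $c\,\Omega_N^{(1)}$ for large $N$, the other nodes being symmetric. Multiply the test functions above by $\one(|y|\le N/4)$, which preserves their monotonicity, and replace $s_N$ by $\delta N$ for a small constant $\delta$. By \eqref{eq:Z}, the indicator equals one with probability tending to one, uniformly in $t\le\delta N$. So the estimates for the term of node~1 remain valid. In the term of a node $i\ne1$, that node starts with at least $N$ customers. It keeps more than $N/4$ up to time $\delta N$, except with probability $e^{-cN}$. That term is thus $O(\eps_N^{(i)})$ and is absorbed. \qed

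\subsection{Proof of Proposition~\ref{pr:typeI}}

By \eqref{eq:stein}, $U$ is Lipschitz along the axis. The phase of $X$ is dominated by $Y$. So from phase $y$, the chain $X$ reaches the axis in mean time at most $C|y|$, and the mean absolute change of its level meanwhile is at most $C|y|$. Hence $|U(z)-U(ke_1)|\le C|z-ke_1|$ for all $z$ and $k$. The fluid path from $(N+h)e_1$ is at $Ne_1$ at time $hT$. Thus \eqref{eq:L2}, \eqref{eq:U} and \eqref{eq:diff1} give, in norm,
\[
\pi-\piN=\sum_{h\ge1}a(N+h)\Bigl\{\int_0^{hT}P_t((N+h)e_1,\cdot)\,dt-hT\pi+O(\sqrt h)\Bigr\}.
\]
The integral has mass $hT$. By Chebyshev's inequality, its mass on $\{z_1\le N\}$ is at most
\[
\int_0^{hT}\min\{1,\,Ch(h-t/T)^{-2}\}\,dt\le C\sqrt h .
\]
On the other hand, $\pi(z_1\le N)\to1$. Finally, $\ol a(N)=\eps_N-\eps_{N+1}=o(\eps_N)$, and so $\sum_ha(N+h)\sqrt h\le(\ol a(N)\eps_N)^{1/2}=o(\eps_N)$. The claim follows. \qed

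\section{Proof of Theorem~\ref{th:exact}}\label{app:C}

We first prove a local limit theorem along the fluid path. We then reduce the problem to overshoots of order at least $\sqrt N$, for which that theorem is precise enough, and finish with a Gaussian computation.

Fix a stage, with set $S$. On it, $\ell$ is affine. For $j\notin S$, its slope satisfies $0<\ell'_j\le\mu_j-\nu_j$ by convexity, and $\phi'_j=0$. So $(\mu_j-\ell'_j)_{j\notin S}$ solves the traffic equations of the $S^c$-part of the $S$-saturated network, and Lemma~\ref{le:fluid}~(c) applies to that part. Let $\chi$ be its stationary distribution, a unit mass if $S^c$ is empty. We identify a measure on the lattice with the measure on $\bbR^S\times\bbZ_+^{S^c}$ obtained by spreading each atom uniformly over a unit cube in the $S$-coordinates. This preserves norms.

\begin{LEM}\label{le:llt}
For each $t$ in the stage, as $n\to\infty$,
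\[
\bigl\|P_{nt}(ne_1,\cdot)-\calN\bigl(n(u+tv),n\Sigma(t)\bigr)\otimes\chi\bigr\|\to0 .
\]
\end{LEM}

\begin{proof}
Let $i\in S$ and $0<\delta<t$. Since $\phi_i>0$ on $[\delta,t]$, \eqref{eq:L2} shows that node $i$ is nonempty throughout $[n\delta,nt]$ with probability tending to one. Since $\ell_i(\delta)=0$, it also gives $\EE L_i(n\delta)^2\le Cn\delta$. Thus $L_i(nt)/\sqrt n\to0$ in probability. Multiplying \eqref{eq:dyn} by $\Pi$ removes the other components of $L$. By Lemma~\ref{le:fluid}~(b),
\begin{equation}\label{eq:clt}
n^{-1/2}\{X(nt)\Pi-n(u+tv)\}\Rightarrow\calN(0,\Sigma(t)).
\end{equation}

Fix $t'<t$ in the same stage. At a cost $o(1)$ in norm, we may let $X$ evolve as the $S$-saturated network after time $nt'$. We have $\EE|X_{S^c}(nt')|=O(\sqrt n)$, so $X_{S^c}$ empties within mean time $O(\sqrt n)$. From then on, it equals the copy started empty at $nt'$. Hence the law of $X_{S^c}(nt-k)$ tends to $\chi$ for each fixed $k\ge0$. In particular, $\xi_n:=n^{-1/2}\{X_S(nt)-n(u+tv)\}$ has the limit in \eqref{eq:clt}.

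The displacement of $X_S$ over $[nt-k,nt]$ is tight. Let $p_k$ be the transition function of $X_{S^c}$. For bounded uniformly continuous $g$, the Markov property at $nt-k$ gives
\[
\limsup_{n\to\infty}\bigl|\EE[g(\xi_n)\{\one(X_{S^c}(nt)=y)-\chi(y)\}]\bigr|
\le\|g\|_\infty\sum_{y'}\chi(y')|p_k(y',y)-\chi(y)| .
\]
The right-hand side vanishes as $k\to\infty$. So $(\xi_n,X_{S^c}(nt))$ converges weakly to $\calN(0,\Sigma(t))\otimes\chi$.

Now apply Lemma~\ref{le:grad} and translation invariance on $[nt',nt]$. Translating the first component of the spread law of this pair by $r\in\bbR^S$ changes it by $O(|r|+n^{-1/2})$ in norm. The law is thus within $O(\delta+n^{-1/2})$ of its convolution with $\calN(0,\delta^2I)$. The densities of these convolutions converge pointwise, by weak convergence, and hence in norm, by Scheff\'e's lemma. Letting $\delta\to0$ completes the proof.
\end{proof}

Fix $\delta\in(0,1)$ and let $H=\lceil\delta\sqrt N\rceil$. Below, $N\to\infty$ and errors in measures are measured in norm. The $o$-terms may depend on $\delta$, but the constants in the $O$-terms do not. Let $D(x)$ be the signed measure with $D(x)f=U(x)$.

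\medskip\noindent\emph{Step 1: removing small overshoots.}
Suppose that a sequence $F$ in a normed space has first differences bounded by $Ct^{-1/2}$ and second differences bounded by $C/t$. Comparing two averages of first differences, we get, for $h\le H$,
\begin{equation}\label{eq:interp}
\Bigl\|F(h)-F(0)-\frac hH\{F(H)-F(0)\}\Bigr\|\le Ch\min\Bigl(\frac1{\sqrt t},\frac Ht\Bigr)\le ChH^{1/2}t^{-3/4}.
\end{equation}
The integral of this bound over $0<t\le CN$ is $O(h\sqrt{\delta N})$. By \eqref{eq:higher} and \eqref{eq:local}, for $F(h)=D(x+(N+h)e_1)$ the left-hand side of \eqref{eq:interp} is therefore $O(h\sqrt{\delta N}+1)$ if $|x|\le N$. By \eqref{eq:U}, it is $O(|x|)$ otherwise.

Accordingly, define
\[
\tilde a(h)=0\quad(h<H),\qquad \tilde a(H)=\sum_{h\le H}\frac hH\,a(N+h),\qquad \tilde a(h)=a(N+h)\quad(h>H).
\]
The definition of $\Omega_N$ in Type~III gives
\begin{equation}\label{eq:weights}
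\sum_hh\,\tilde a(h)=\eps_N,\qquad \sum_h(N+h)\tilde a(h)\le\frac{C\Omega_N}\delta,\qquad
\sqrt N\sum_{h\le H}h\,a(N+h)\le C\Omega_N,
\end{equation}
and $\ol a(N)\le\Omega_N/\sqrt N$. Hence replacing $a(N+h)$ by $\tilde a(h)$ in \eqref{eq:diff1} costs $O(\sqrt\delta\,\Omega_N)+o(\Omega_N)$.

\medskip\noindent\emph{Step 2: separating the stages.}
By coupling and \eqref{eq:L2}, $\EE_{x+ne_1}|X(nT)|\le|x|+C\sqrt n$. We use \eqref{eq:U} with $t=nT$, and then Lemma~\ref{le:grad} with $S=\emptyset$ to remove $x$. This gives
\[
D(x+ne_1)=\sum_J\Gamma_n^J-nT\pi+O\bigl((1+|x|)\sqrt n\bigr),\qquad \Gamma_n^J:=n\int_JP_{nt}(ne_1,\cdot)\,dt,
\]
where $J$ runs over the stages. By Lemma~\ref{le:llt} and bounded convergence,
\[
\Gamma^J_n=\Lambda_n^J\otimes\chi+o(n),\qquad \Lambda_n^J:=n\int_J\calN\bigl(n(u+tv),n\Sigma(t)\bigr)\,dt .
\]
Consider the disjoint regions $\mathcal R_S=\{z:z_i>\sqrt N\text{ if and only if }i\in S\}$. Uniformly in $n\ge N$, the measure $\Gamma_n^J$ has mass $o(n)$ outside the region of its own set $S$. Distinct stages have distinct nonempty sets, and $\pi(\mathcal R_\emptyset)\to1$. So the norms of the pieces add up to the total norm, with an error that is $o(\Omega_N)$ by \eqref{eq:weights}.

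Let $\Delta^J=\sum_h\tilde a(h)(\Lambda^J_{N+h}-\Lambda^J_N)$. Its total mass is $|J|\eps_N$, so that $\|\Delta^J\|=|J|\eps_N+2\|(\Delta^J)^-\|$, where the superscript $-$ denotes the negative part. Since the lengths $|J|$ sum to $T$,
\begin{equation}\label{eq:split}
\|\piN-\pi\|=2T\eps_N+2\sum_J\|(\Delta^J)^-\|+O(\sqrt\delta\,\Omega_N)+o(\Omega_N).
\end{equation}

\medskip\noindent\emph{Step 3: the stages before $T_*$.}
Write $\bbR^S=\bbR v\oplus\mathcal E$ with $u\in\mathcal E$. Let $\Sigma_{\mathcal E}(t)$ be the covariance of the $\mathcal E$-component of $\calN(0,\Sigma(t))$. Give the point $Nu+Ntv+\sqrt N\xi$ the coordinates $(t,\xi)\in\bbR\times\mathcal E$. Let $\hat\Lambda_h$ be the measure $\Lambda^J_{N+h}/N$ in these coordinates, and let
\[
\Xi_r(dt,d\xi)=\one_J(t)\,dt\;\calN(ru,\Sigma_{\mathcal E}(t))(d\xi).
\]
Put $p=(N+h)/N$. Then $\hat\Lambda_h/p$ is the distribution of
\[
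\Bigl(pt'+\sqrt{p/N}\,g_0,\ \frac h{\sqrt N}\,u+\sqrt p\,g\Bigr),
\]
where $t'$ has Lebesgue measure on $J$ and, given $t'$, the vector $g_0v+g$ has law $\calN(0,\Sigma(t'))$.

Suppose that $h/\sqrt N\to r<\infty$, and write the density of $\hat\Lambda_h$ as an integral over $g_0$. By Fatou's lemma and the continuity of $\Sigma$, its lower limit is at least the density of $\Xi_r$. The total masses converge, so $\|\hat\Lambda_h-\Xi_r\|\to0$.

Suppose instead that $h/\sqrt N\to\infty$. By Chebyshev's inequality, for fixed $A$ the mass of $\hat\Lambda_h$ on $\{|\xi|\le A\}$ is $O(p^2N/h^2)=O(N/h^2+1/N)$, which tends to zero. The mass of $\Xi_{h/\sqrt N}$ on this set also tends to zero.

Passing to subsequences, we conclude that the norm of $\hat\Lambda_h-\Xi_{h/\sqrt N}$ on $\{|\xi|\le A\}$ tends to zero uniformly in $h\ge0$. On $\{|\xi|>A\}$, both $\hat\Lambda_0$ and $\Xi_0$ have mass $O(A^{-2})$. This bounds the negative parts of $\hat\Lambda_h-\hat\Lambda_0$ and $\Xi_{h/\sqrt N}-\Xi_0$ there. We let $N\to\infty$ and then $A\to\infty$, and use \eqref{eq:weights}. As all $\Xi_r$ have the same mass, we obtain
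\begin{align*}
2\|(\Delta^J)^-\|&=N\Bigl\|\sum_h\tilde a(h)(\Xi_{h/\sqrt N}-\Xi_0)\Bigr\|+o(\Omega_N)\\
&=N\int_J\Bigl\|\sum_h\tilde a(h)\bigl\{\psi(\cdot-h\rho(t)/\sqrt N)-\psi\bigr\}\Bigr\|_{L^1}dt+o(\Omega_N).
\end{align*}
For the second equality, transform $\Sigma_{\mathcal E}(t)$ into the identity and integrate out the directions orthogonal to the image of $u$. The length of that image is $\rho(t)$, because the quadratic form of a Gaussian marginal is the minimum of the full form over the eliminated coordinate.

\medskip\noindent\emph{Step 4: the last stage and conclusion.}
On the last stage, $S=\{b\}$, $v<0$ and $u+Tv=0$. The argument of Step~3, with $\mathcal E=\{0\}$ and $h=0$, shows that $\Lambda^J_n$ is within $o(n)$ of the measure with density $1/|v|$ on $(0,n|v||J|)$. These measures increase with $n$. Hence $\|(\Delta^J)^-\|=o(\Omega_N)$ by \eqref{eq:weights}.

It remains to restore the weights $a(N+h)$ in the result of Step~3. Since $\rho(t)\le Ct^{-1/2}$, the sequence $F(h)=\psi(\cdot-h\rho(t)/\sqrt N)$ in $L^1$ satisfies \eqref{eq:interp} with $Nt$ in place of $t$. The cost is thus again $O(\sqrt\delta\,\Omega_N)$. By \eqref{eq:split}, the two sides of \eqref{eq:exact} differ by $O(\sqrt\delta\,\Omega_N)+o(\Omega_N)$. As $\delta$ is arbitrary, they differ by $o(\Omega_N)$. The lower bound in Theorem~\ref{th:order} now gives \eqref{eq:exact}. \qed

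\end{document}
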